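\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Minimax Signal Strength for Model Selection in Ultra-high Dimensional Additive Models under Lower Bounds on Marginal Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selection consistency in sparse additive models has been stated under bounds on the univariate densities of the covariates, although the proofs use an eigenvalue bound that depends on their joint law. We determine what lower bounds on marginal densities can guarantee. Suppose that at most a fixed number $s$ of the $p$ components are nonzero, that they lie in a H\"older ball of order $d>1/2$, and that the noise is sub-Gaussian. Let every $r$-variate marginal density be bounded below by a sufficiently small constant, where $s<r<2s$, and put $q=2s-r$. For $p\ge 2s$ and $\log p=o(n)$, the smallest $L^2$ norm of the components that permits exact selection has order $(\log p/n)^{1/\theta}$, where $\theta=2+q/d$ for $d\le1$ and $\theta=2+q(q+3)/\{(q+2)d+1\}$ for $d\ge1$. The lower bound holds even for a known design with uniform univariate marginals. We also find the exact worst-case order of the spline eigenvalue bound, and a consistent information criterion based on constrained least squares.

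\textbf{Keywords:} Bayesian information criterion (BIC); Concurvity; Minimax lower bound; Restricted eigenvalue; Variable selection.
\end{abstract}

\section{Introduction}

When candidate predictors far outnumber the observations, a subset is often chosen by a Bayesian information criterion with an enlarged penalty \citep{chen08,wang09}. \citet{lian11} carried this approach over to additive models with $p$ components, of which a fixed number $s$ are nonzero and have smoothness $d$. Let $\rho$ be the smallest $L^2$ norm of a nonzero component. His Corollary 1 states that a spline version of the criterion is selection consistent when $\log p=o(n^{2d/(2d+1)})$ and
\begin{equation}\label{eq:lian}
\rho^2\gg n^{-2d/(2d+1)}\log(np).
\end{equation}

The assumption on the design in that paper, taken from \citet{huang10}, is very mild. The joint density is continuous, and the univariate densities are bounded above and below. The proof, however, uses an eigenvalue bound whose population form is
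\begin{equation}\label{eq:stone}
E\Big(\mu+\sum_{j\in U}h_j(X_j)\Big)^2\ge c\sum_{j\in U}\|h_j\|^2
\end{equation}
for centered functions $h_j$. To compare two models of size $s$ one needs (\ref{eq:stone}) with $|U|=2s$. It holds if the joint density of these $2s$ covariates is bounded below \citep{stone85}. Its failure is known as concurvity \citep{buja89}.

The sharper selection results that we know of exclude concurvity from the start. \citet{wahl14} assumes a condition equivalent to (\ref{eq:stone}). For Sobolev components, fixed $s$ and $p$ a power of $n$, he shows that $\rho^2\gtrsim(\sqrt{\log p}/n)^{4d/(4d+1)}$ suffices. This is the order found in Gaussian white noise, where the components are orthogonal \citep{butucea17}. In work on estimation, \citet{meier09} use a compatibility condition and \citet{ferrere26} bound the full joint density. \citet{guo19} verify (\ref{eq:stone}) for transformed pairwise Gaussian designs. They also observe that lower bounds on univariate densities are easy to arrange, whereas a lower bound on the joint density is hard to ascertain. This leaves the question of how strong the signal must be when only the marginal densities of some intermediate dimension $r$ are bounded below.

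We answer this question for fixed $s$, H\"older balls of order $d>1/2$, sub-Gaussian noise and a sufficiently small density bound. For $r\le s$ an elementary example rules out selection altogether. Our main result concerns $s<r<2s$ and $\log p=o(n)$. In this range selection is possible, and the minimax signal strength is $\rho\asymp(\log p/n)^{1/\theta}$ for an explicit $\theta>2$ that depends on $2s-r$ and changes form at $d=1$. The upper and lower bounds agree up to constants. For example, let $d=2$. The threshold for $\rho^2$ is $(\log p/n)^{7/9}$ when $s=2$, $r=3$, and it is $(\log p/n)^{13/27}$ when $s=5$, $r=6$. The corresponding powers of $1/n$ are $4/5$ in (\ref{eq:lian}) and $8/9$ in white noise.

The rate comes from a nonlinear substitute for (\ref{eq:stone}), in which the square on the right is replaced by the power $\theta$, and from a design that attains it. Three existing ideas enter the proofs. Comparing the ranges of variables whose sum is constant is familiar from joint mixability, where only univariate marginals are prescribed \citep{wang16}. Our construction uses the single big jump property of heavy-tailed densities \citep{foss13}. The optimal selector uses the classical test between two convex sets based on their closest points \citep{burnashev79,gjn15}.

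\section{Minimax Signal Strength under Marginal Density Bounds}

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$, where
\[
Y=f(X)+\epsilon,\qquad f(x)=\mu+\sum_{j=1}^pf_j(x_j),\qquad x\in[0,1]^p.
\]
The aim is to recover $S_0=\{j:f_j\ne0\}$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\|g\|_P^2=Eg^2(X)$. The empirical norm and inner product, both normalized by the sample size, are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. A function on $[0,1]$ is called centered if its integral is zero.

Fix $d>1/2$, and let $m$ be the integer with $m<d\le m+1$. Let $H(L)$ be the set of centered functions $h$ such that
\[
\max_{0\le i\le m}\|h^{(i)}\|_\infty\le L,\qquad |h^{(m)}(x)-h^{(m)}(y)|\le L|x-y|^{d-m}.
\]
For $S\subseteq\{1,\ldots,p\}$, let $\mathcal F_S$ consist of the functions $\mu+\sum_{j\in S}g_j(x_j)$ with $|\mu|\le L$ and $g_j\in H(L)$. This set is convex and compact in the uniform norm. Throughout, $p\ge2s$ and $0<\rho\le L$. We work under the following conditions.
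\begin{itemize}
\item[(a1)] $X$ has a continuous density on $[0,1]^p$, and the marginal density of any $r$ of its coordinates is at least $b>0$ on $[0,1]^r$.
\item[(a2)] $\epsilon$ is independent of $X$, and $Ee^{t\epsilon}\le e^{\alpha^2t^2/2}$ for all $t$.
\item[(a3)] $f\in\mathcal F_{S_0}$ and $|S_0|\le s$.
\item[(a4)] $\|f_j\|\ge\rho$ for all $j\in S_0$.
\end{itemize}
The quantities $s,r,d,L,b,\alpha$ are fixed. Constants $c,C$ may depend on them, but not on $n$, $p$ or $\rho$. The minimax risk is
\[
R(n,p,\rho)=\inf_{\hat S}\sup P(\hat S\ne S_0),
\]
where the supremum is over all laws satisfying (a1)--(a4).

Call a design \emph{regular} if its density is infinitely differentiable and each $X_j$ is exactly uniform. All our counterexamples use regular designs. They therefore satisfy condition (c1) of \citet{lian11}, and for them our centering agrees with his.

For $s<r<2s$ put $q=2s-r$, so that $1\le q\le s-1$, and define
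\begin{equation}\label{eq:theta}
\theta=\begin{cases}
2+\dfrac qd,&1/2<d\le1,\\[2ex]
2+\dfrac{q(q+3)}{(q+2)d+1},&d\ge1.
\end{cases}
\end{equation}
Note that $\theta\ge2+1/d$, with equality exactly when $q=1$ and $d\le1$.

\begin{thm}\label{thm:main}
Let $s<r<2s$.
\begin{itemize}
\item[(i)] For every $b>0$ there are $c,C>0$ such that $\rho^\theta\ge C\log p/n$ implies
\[
R(n,p,\rho)\le C\exp(-cn\rho^\theta).
\]
\item[(ii)] There is $b_0=b_0(s,d)>0$ with the following property. For $b\le b_0$ and $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\rho^\theta\le c_\varepsilon\min(1,\log p/n)$ implies
\[
R(n,p,\rho)\ge1-\lfloor p/s\rfloor^{-1}-\varepsilon.
\]
This bound holds even if the noise is $N(0,\alpha^2)$, $|S_0|=s$, and the design is regular and known.
\end{itemize}
\end{thm}

Condition (a1) allows any $r$ of $2s$ covariates to vary freely while the other $q$ cancel their contribution. The cancellation must fail when the required value lies outside the range of those $q$ components. The least favorable components therefore have size $\rho$ on most of $[0,1]$, and reach much larger values on short intervals at the ends. Smoothness limits how short these intervals can be, and this determines $\theta$.

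The selector that attains (i) splits the sample into two halves. It uses $s,d,L,\rho$ and no knowledge of the design.
\begin{itemize}
\item[1.] For each $S$ with $|S|\le s$, compute a least squares fit $\hat f^S$ over $\mathcal F_S$ from the first half. Retain $S$ if $\|\hat f^S_j\|\ge3\rho/4$ for all $j\in S$, and in that case set
\[
\mathcal C_S=\{g\in\mathcal F_S:\|g_j-\hat f_j^S\|\le\rho/4\mbox{ for all }j\in S\}.
\]
\item[2.] For each pair of retained sets $S,S'$, find $g\in\mathcal C_S$ and $g'\in\mathcal C_{S'}$ that are closest in the empirical norm of the second half. Say that $S$ beats $S'$ if $g$ has a smaller residual sum of squares than $g'$ on that half. Output the retained set that beats all others, or $\emptyset$ if there is none.
\end{itemize}

For completeness we record what happens below the range of Theorem \ref{thm:main}.

\begin{prop}\label{prop:small}
Let $1\le r\le s$ and $b\le s^{-s}$. If $H(L)$ contains a function of norm at least $\rho$, then $R(n,p,\rho)\ge1-\lfloor p/s\rfloor^{-1}$ for every $n$, even over regular designs with Gaussian noise.
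\end{prop}

Thus, when the law of $X$ may change with $n$, condition (c1) of \citet{lian11} does not give consistency without a further assumption. The next corollary shows that, for $d>1$, lower bounds on marginals of any dimension below $2s$ are not enough.

\begin{cor}\label{cor:lian}
Let $1\le r<2s$, and assume $d>1$ if $r=2s-1$. Let $b$ be sufficiently small and $\log p=n^{o(1)}$. Then there is a sequence $\rho=\rho_n$ satisfying (\ref{eq:lian}) for which $\liminf R(n,p,\rho)\ge1/2$, even over regular designs with Gaussian noise. If $p\to\infty$, the risk tends to $1$.
\end{cor}

\section{Eigenvalue Bounds and the Bayesian Information Criterion}

We now state what replaces (\ref{eq:stone}) under (a1). Let $F(x)=\mu+\sum_{j=1}^{2s}h_j(x_j)$ with $\mu\in\mathbb R$. Let $\mathcal S_K$ be the space of centered polynomial splines of a fixed order $\nu\ge2$ on $K$ equal subintervals. Constants in statements about splines may depend on $\nu$.

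\begin{thm}\label{thm:eig}
Let $s<r<2s$, and let $b$ be sufficiently small. For all sufficiently small $\rho$ and all $K\ge1$,
\begin{align}
\inf\Big\{\|F\|_P^2:\ h_j\in H(L),\ \max_j\|h_j\|\ge\rho\Big\}&\asymp\rho^\theta,\label{eq:mod}\\
\inf\Big\{\|F\|_P^2:\ h_j\in\mathcal S_K,\ \sum_j\|h_j\|^2=1\Big\}&\asymp K^{-q(q+3)/(q+2)}.\label{eq:spl}
\end{align}
The infima are also taken over designs satisfying (a1). The lower bounds hold for every $b>0$, and the upper bounds are attained by regular designs.
\end{thm}

The bound that \citet{lian11} takes from Lemma 3 of \citet{huang10} corresponds to a constant on the right of (\ref{eq:spl}). Lowering $r$ from $2s$ to $2s-1$ already costs a factor $K^{4/3}$.

Inequality (\ref{eq:mod}) can be used in an information criterion, provided that the fitted components are kept in the H\"older ball. Fix $M\ge s$, and let $\hat S$ minimize
\[
BIC(S)=\log\Big(\min_{g\in\mathcal F_S}\|Y-g\|_n^2\Big)+|S|\xi_n
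\]
over $|S|\le M$.

\begin{thm}\label{thm:bic}
Assume (a1)--(a4) with $s<r<2s$, and let the noise have a fixed variance $\sigma^2>0$. If
\[
n^{-2d/(2d+1)}+\frac{\log p}{n}\ll\xi_n\ll\rho^\theta,
\]
then $P(\hat S=S_0)\to1$.
\end{thm}

Lian's penalty is $\xi_n=K\log(np)/n$ with $K\asymp n^{1/(2d+1)}$. With this choice the requirement is (\ref{eq:lian}) with $\rho^\theta$ in place of $\rho^2$. When $\log p\gtrsim n^{1/(2d+1)}$, a suitable $\xi_n$ exists whenever $\rho^\theta\gg\log p/n$. In this part of the ultra-high dimensional range, the criterion therefore reaches the threshold of Theorem \ref{thm:main}.

\section{Conclusion and Discussion}

For fixed $s$ and $s<r<2s$, a small lower bound on the $r$-variate marginal densities leads to the selection threshold $(\log p/n)^{1/\theta}$. The loss relative to white noise is polynomial in $n$ when $\log p=n^{o(1)}$, and knowing the design does not remove it.

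Some restriction on $b$ is needed for the counterexamples. Under a regular design with bivariate densities at least $b$, functions of two different covariates have absolute correlation at most $1-b$. Hence (\ref{eq:stone}) holds if $(2s-1)(1-b)<1$. Also, our least favorable designs depend on $\rho$, and their multivariate densities are not uniformly bounded above. The lower bounds make no claim about classes that impose such upper bounds.

Both of our selectors search over subsets and use $d$ and $L$. We have not determined the exact threshold of the unconstrained spline criterion under (a1), or the dependence of the constants on $s$.

\section*{Appendix: Proofs}

Except in the proofs of Proposition \ref{prop:small} and Corollary \ref{cor:lian}, we assume $s<r<2s$. Put $a=\min(d,1)$ when treating H\"older balls and $a=1$ when treating splines, and let $\kappa=2+q/a$. In the H\"older case, (\ref{eq:theta}) can be written as
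\begin{equation}\label{eq:theta2}
\theta=\frac{\kappa(2d+q+1)}{\kappa d+1}=2+\frac{q(\kappa+1/a)}{\kappa d+1}.
\end{equation}
Let $N=\lfloor p/s\rfloor$ and $S_k=\{(k-1)s+1,\ldots,ks\}$ for $1\le k\le N$. Write $\br z=(1+z^2)^{1/2}$. We begin with five lemmas.

\begin{lem}\label{lem:ineq}
Assume (a1). Let $F=\mu+\sum_{j\in U}h_j(x_j)$ with $|U|=2s$, and put
\[
v=\max_j\|h_j\|,\qquad\Psi(F)=\sup_{u>0}u^2P(|F(X)|\ge u).
\]
If all $h_j\in H(L)$, then $\Psi(F)\ge cv^\theta$. If all $h_j\in\mathcal S_K$, then $\Psi(F)\ge cK^{-q(q+3)/(q+2)}v^2$.
\end{lem}

\textit{Proof of Lemma \ref{lem:ineq}.} Assume $v>0$. Let $\ell$ be the smallest number such that $|h_j(x)-h_j(y)|\le\ell|x-y|^a$ for all $j,x,y$. Let $\tau_j(u)$ be the Lebesgue measure of $\{(x,y):|h_j(x)-h_j(y)|\ge u\}$, and define $W$ by $W^\kappa=\max_j\sup_uu^\kappa\tau_j(u)$. Since $\kappa>2$,
\[
2\|h_j\|^2=\int_0^\infty2u\tau_j(u)\,du\le\int_0^\infty2u\min\{1,(W/u)^\kappa\}\,du\le CW^2.
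\]
Thus $W\ge cv$. We first prove
\begin{equation}\label{eq:key}
\Psi(F)\ge c\,\ell^{-q/a}W^\kappa.
\end{equation}

Fix $j$ and $u$ with $\tau_j(u)>0$, so that $u\le\ell$. For every constant $t$, the set $\{|h_j-t|\ge u/2\}$ has measure at least $\tau_j(u)/2$. Among the indices in $U\setminus\{j\}$, let $B$ consist of the $q$ with the smallest oscillations $\max h_i-\min h_i$, and let $D$ consist of $q$ others. This is possible because $2q+1\le2s$. Write $M_B^+=\sum_{i\in B}\max h_i$ and $M_B^-=\sum_{i\in B}\min h_i$, and similarly for $D$. By the choice of $B$ there is a number $t_0$ with
\[
M_D^-+M_B^+\le t_0\le M_D^++M_B^-.
\]
Put $G=\mu+t_0+\sum_{i\in U\setminus(B\cup D)}h_i(x_i)$. Integrating over $x_j$ first shows that $\{|G|\ge u/2\}$ has measure at least $\tau_j(u)/2$.

Let $A^+$ be the set of $x_D$ for which every $h_i(x_i)$, $i\in D$, is within $u/(4q)$ of its maximum. Define $A^-$ in the same way with minima. Both sets have measure at least $\{u/(4q\ell)\}^{q/a}$. If $G\ge u/2$ and $x_D\in A^+$, then, whatever the value of $x_B$,
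\[
F\ge G-t_0+M_D^+-u/4+M_B^-\ge u/4.
\]
Similarly, $F\le-u/4$ if $G\le-u/2$ and $x_D\in A^-$. These two disjoint events involve only the $r$ coordinates in $U\setminus B$. By (a1),
\[
P(|F(X)|\ge u/4)\ge\frac b2\,\tau_j(u)\Big(\frac{u}{4q\ell}\Big)^{q/a}.
\]
Multiplying by $u^2/16$ and maximizing over $j$ and $u$ proves (\ref{eq:key}).

For H\"older balls with $d\le1$ we have $\ell\le L$ and $\theta=\kappa$, and the claim follows. In the remaining cases $a=1$. Let $\omega\le\ell$ be the largest oscillation, attained by $h_j$. For every $y$, one of the two extreme values of $h_j$ differs from $h_j(y)$ by at least $\omega/2$. Hence $\tau_j(\omega/4)\ge\omega/(4\ell)$, which gives
\begin{equation}\label{eq:osc}
\omega^{\kappa+1}\le C\ell W^\kappa.
\end{equation}

Suppose $d>1$. Taylor expansion on an interval of length $t\le1$ and Markov's inequality for polynomials give $\ell\le C(\omega/t+t^{d-1})$. Taking $t=\{\omega/(2L)\}^{1/d}$ yields $\ell\le C\omega^{1-1/d}$. By (\ref{eq:osc}), $\omega^{\kappa+1/d}\le CW^\kappa$, and so $\ell\le CW^{\kappa(d-1)/(\kappa d+1)}$. Substituting in (\ref{eq:key}) and using (\ref{eq:theta2}), we get $\Psi(F)\ge cW^\theta\ge cv^\theta$.

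For splines, Markov's inequality gives $\ell\le CK\omega$. By (\ref{eq:osc}), $\omega^\kappa\le CKW^\kappa$, and so $\ell\le CK^{1+1/\kappa}W$. The claim follows from (\ref{eq:key}) with $\kappa=q+2$.\hfill$\Box$

\medskip
The next lemma constructs the designs. Put $J=rs$ and $\beta=1/a-1\in[0,1)$, so that $\kappa=2+q(1+\beta)$.

\begin{lem}\label{lem:design}
Let $\pi$ be an even probability density on $[-T,T]$ with quantile function $Q$. Let $\psi:\mathbb R\to(0,\infty)$ be even and nonincreasing on $[0,\infty)$. Suppose that, for some $C_0,\eta>0$,
\begin{itemize}
\item[(i)] $C_0^{-1}\psi\le\pi\le C_0\psi$ on $[-T,T]$;
\item[(ii)] $\psi(z-y)\le C_0(1+|y|)\psi(z)$ whenever $|z-y|\ge|z|/J$;
\item[(iii)] $\pi(z)\le C_0\eta(1+T-|z|)^\beta$ for $T/J\le|z|\le T$;
\item[(iv)] $\int|z|^\kappa\pi(z)\,dz\le C_0$.
\end{itemize}
Then there is a regular design satisfying (a1) with $b=b_0$ such that
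\[
E\Big(\sum_{j\in S_k}Q(X_j)-\sum_{j\in S_l}Q(X_j)\Big)^2\le C\eta^q,\qquad1\le k,l\le N.
\]
The constants $b_0>0$ and $C$ depend only on $s$ and $C_0$.
\end{lem}

\textit{Proof of Lemma \ref{lem:design}.} We build a random array with $r$ rows and $s$ columns whose row sums nearly agree. Each block $S_k$ will then copy a random row.

\textit{Step 1: the array.} A \emph{pattern} designates a nonempty set of free positions in each row, in such a way that the numbers $e_k$ of remaining positions satisfy $e_k+e_l\ge q$ for all $k\ne l$. Given a pattern, fill the free positions with independent draws from $\pi$. Let $\Sigma_k$ be their sum in row $k$, and set
\[
w_k=(1-e_k/q)_+,\qquad V=\sum_{k=1}^rw_k\Sigma_k.
\]
If $e_k=0$, then $w_k=1$ and the other weights vanish, so row $k$ has sum $V$. If $e_k\ge1$, put $V_k=(V-\Sigma_k)/e_k$ and fill all remaining positions in row $k$ with $\phi(V_k)$. Here $\phi:\mathbb R\to[-T,T]$ is the $4T$-periodic function with $\phi(z)=z$ on $[-T,T]$ and $\phi(z)=2T-z$ on $[T,3T]$.

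The variable $V_k$ is a linear combination of the free entries. Those in row $k$ have coefficient $-\min(1/q,1/e_k)$. Those in row $l\ne k$ have coefficient $w_l/e_k$, which is at most $1/q$ because $q-e_l\le e_k$. Thus at least one coefficient is nonzero, and every nonzero coefficient has absolute value in $[s^{-2},1/q]$.

\textit{Step 2: the row sums.} We have $|\phi(z)-z|\le2(|z|-T)_+$. Hence the mean squared difference between any row sum and $V$ is at most
\[
C\,E\Big(\sum_{i=1}^J|\zeta_i|-qT\Big)_+^2,
\]
where the $\zeta_i$ are independent with density $\pi$. If the sum exceeds $qT$, its $q$ largest terms all exceed $T/J$. At the cost of a factor $\binom Jq$, we may therefore restrict the expectation to the event that $|\zeta_i|>T/J$ for $i\le q$.

Put $Z=\sum_{i>q}|\zeta_i|$. The positive part is at most $Z$, and it vanishes unless $T-|\zeta_i|<Z$ for all $i\le q$. By (iii), for each such $i$,
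\[
P\big(|\zeta_i|>T/J,\ T-|\zeta_i|<Z\mid Z\big)\le C\eta(1+Z)^{1+\beta}.
\]
Independence and (iv) now bound the mean squared difference by $C\eta^qE(1+Z)^\kappa\le C\eta^q$.

\textit{Step 3: the univariate marginals.} Write $V_k=\sum_ic_i\zeta_i$, a sum of at most $J$ terms with nonzero coefficients. By (i) and the monotonicity of $\psi$, each term has density at most $C\psi$. Some term has absolute value at least $|V_k|/J$. With $Z_i=V_k-c_i\zeta_i$, the density of $V_k$ at $z$ is therefore at most
\[
C\sum_iE\big[\psi(z-Z_i)1\{|z-Z_i|\ge|z|/J\}\big]\le C\psi(z)\sum_iE(1+|Z_i|)\le C\psi(z),
\]
by (ii) and (iv). Also $|V_k|\le JT$. A point $z\in(-T,T)$ has at most $J+2$ preimages under $\phi$ in $[-JT,JT]$, each of absolute value at least $|z|$. So $\phi(V_k)$ has density at most $C\pi$.

Now choose the pattern uniformly at random. By symmetry all entries have the same density $\tilde\pi$, and $\tilde\pi\le C_1\pi$ for a constant $C_1\ge2$. Keep this array with probability $1/C_1$. Otherwise, set all entries equal to a single draw from the density $(C_1\pi-\tilde\pi)/(C_1-1)$, in which case the row sums agree exactly. Every entry now has density $\pi$, and any two row sums differ by at most $C\eta^q$ in mean square.

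\textit{Step 4: the design.} Let each block $S_k$ independently choose a uniformly random row, and let its covariates be the images of that row under $Q^{-1}$. Let the remaining $p-Ns$ covariates be uniform and independent of everything else. All covariates are then uniform, and the required moment bound holds.

Consider $r$ coordinates that lie in $t\le r$ of the blocks. With probability at least $r^{-r}$, these blocks choose rows $1,\ldots,t$ respectively. Declare the corresponding $r$ positions free, together with one position in each later row. This is a pattern. Indeed, two of the first $t$ rows have $e_k+e_l\ge2s-r=q$, and each later row has $e_k=s-1\ge q$. When this pattern is chosen and kept, the $r$ coordinates are independent and uniform. Their law thus dominates $b_0$ times Lebesgue measure, where $b_0^{-1}$ is $r^rC_1$ times the number of patterns. Sets that include some of the last $p-Ns$ coordinates are handled by marginalizing.

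Finally, run independent Brownian motions, reflected at $0$ and $1$, from the $p$ coordinates for a short time. The transition density is smooth and doubly stochastic. This makes the joint density smooth, and preserves the uniform marginals and the lower bound $b_0$. Since $Q$ is continuous, the finitely many moments in the statement change by at most $\eta^q$ if the time is short enough.\hfill$\Box$

\begin{lem}\label{lem:holder}
There are $b_0=b_0(s,d)>0$ and $\rho_0>0$ with the following property. For $\rho\le\rho_0$ there are $h\in H(L)$ with $\|h\|=\rho$ and a regular design satisfying (a1) with $b=b_0$, such that the functions $F_k=\sum_{j\in S_k}h(x_j)$ obey $\|F_k-F_l\|_P^2\le C\rho^\theta$ for all $k,l\le N$.
\end{lem}

\textit{Proof of Lemma \ref{lem:holder}.} For $T\ge2$ put $\delta=T^{-(\kappa d+1)}$ and $\eta=T^{-(\kappa+1+\beta)}$. By (\ref{eq:theta2}), $\delta^2\eta^q=\delta^\theta$. Let $\pi$ be proportional on $[-T,T]$ to
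\[
\psi(z)=\begin{cases}
\br z^{-\kappa-2}+\delta^{1/d}\br z^{1/d-1},&d\ge1,\\
\br z^{-\kappa-2}1\{|z|\le T/2\}+\eta\{1+(T-|z|)_+\}^\beta,&d<1.
\end{cases}
\]
In both cases $\psi\ge c$ on $[-1,1]$ and $\int_{-T}^T\br z^\kappa\psi(z)\,dz\le C$. This gives conditions (i) and (iv) of Lemma \ref{lem:design}, and $\|Q\|\asymp1$. The function $Q$ is centered because $\pi$ is even. We check (ii) and (iii), and show that $g=\delta Q$ lies in $H(C)$, with constants depending only on $s$ and $d$. Note that $\|g\|_\infty=\delta T\le1$.

Suppose $d<1$. For $|z|\ge T/(2J)$, the first term of $\psi$ is at most $C$ times the second, because $\eta T^\beta=T^{-\kappa-1}$. This gives (iii). For (ii), the second term at $z-y$ is at most $1+|y|$ times the second term at $z$. If $|z|\le T/2$, the first term at $z-y$ is at most $C$ times the first term at $z$. If $|z|>T/2$, then $|z-y|\ge T/(2J)$, so the first term at $z-y$ is at most $C$ times the second term there. This proves (ii).

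The middle half of a subinterval of $[-T,T]$ of length $u$ lies at distance at least $u/4$ from $\pm T$. The subinterval therefore has $\pi$-mass at least $c\eta u^{1+\beta}=c(\delta u)^{1/d}$. Hence $|g(x)-g(y)|\le C|x-y|^d$.

Suppose $d\ge1$. Condition (ii) follows from $\br{z-y}\ge\br z/J$, and (iii) from $\psi(T/J)\le CT^{-\kappa-1}$. Each term of $\psi$ is a positive multiple of a power of $\br z$. So $\chi=1/\pi$ satisfies
\[
|\chi^{(i)}(z)|\le C_i\chi(z)\br z^{-i},\qquad\chi(z)\le C\delta^{-1/d}\br z^{1-1/d}.
\]
Since $Q'=\chi(Q)$, the derivative $Q^{(i)}$ is a sum of products of $i$ factors $\chi^{(n_1)}(Q),\ldots,\chi^{(n_i)}(Q)$ with $n_1+\cdots+n_i=i-1$. Thus $|Q^{(i)}|\le C\chi(Q)^i\br Q^{1-i}$. With $\tau=(\delta\br Q)^{1/d}\le C$, this gives
\[
|g^{(i)}|\le C\tau^{d-i}\quad(0\le i\le m+1),\qquad|\tau'|\le\tau^{1-d}|g'|\le C.
\]
In particular, the derivatives of $g$ up to order $m$ are bounded. Let $x<y$. If $\tau\ge y-x$ throughout $[x,y]$, the bound on $g^{(m+1)}$ gives $|g^{(m)}(y)-g^{(m)}(x)|\le C(y-x)^{d-m}$. Otherwise $\tau\le C(y-x)$ throughout $[x,y]$, and the bound on $g^{(m)}$ gives the same inequality. So $g\in H(C)$.

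To finish, choose $T$ so that $\delta=C_2\rho$, and put $h=\rho Q/\|Q\|$. If $C_2$ is large enough then $h\in H(L)$, and if $\rho_0$ is small enough then $T\ge2$. Lemma \ref{lem:design} gives $\|F_k-F_l\|_P^2\le C\delta^2\eta^q\le C\rho^\theta$.\hfill$\Box$

\medskip
Let $\mathcal G_U=2\mathcal F_U$, which contains all differences of elements of $\mathcal F_U$. For $|U|$ bounded and every $u>0$, it has a $u$-net in the uniform norm with at most $\exp(Cu^{-1/d})$ elements \citep[Theorem 2.7.1]{vw96}.

\begin{lem}\label{lem:emp}
Assume (a1) and $n\rho^\theta\ge C\log p$. With probability at least $1-C\exp(-cn\rho^\theta)$, the inequality $\|F\|_n^2\ge c\rho^\theta$ holds for all $|U|\le2s$ and all $F\in\mathcal G_U$ that have a component of norm at least $\rho/2$.
\end{lem}

\textit{Proof of Lemma \ref{lem:emp}.} It suffices to consider $|U|=2s$. We have $\|F\|_\infty\le u_0=2L(2s+1)$. Apply Lemma \ref{lem:ineq} with $2L$ in place of $L$, and round the level down. For each $F$ in question, this gives $u\in\{2^{-i}u_0:i\ge0\}$ such that $P(|F(X)|\ge u)\ge\gamma/u^2$, where $\gamma=c\rho^\theta$.

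For each $U$ and each such $u$, take a $u/4$-net of $\mathcal G_U$. Since $d>1/2$, it can be chosen with at most $\exp(Cu^{-2})$ elements. Consider a net element $G$ with $P(|G(X)|\ge3u/4)\ge\gamma/u^2$. By Chernoff's inequality, the empirical frequency of this event is at least $\gamma/(2u^2)$, except with probability $\exp\{-n\gamma/(8u^2)\}$. The total exceptional probability is at most
\[
p^{2s}\sum_{i\ge0}\exp\{-(n\gamma/8-C)4^i/u_0^2\}\le C\exp(-cn\rho^\theta).
\]
Given $F$ and its level $u$, let $G$ be the nearest net element. Then $|F|\ge u$ implies $|G|\ge3u/4$, which implies $|F|\ge u/2$. Outside the exceptional event, $\|F\|_n^2\ge(u/2)^2\gamma/(2u^2)=\gamma/8$.\hfill$\Box$

\medskip
The last lemma is standard.

\begin{lem}\label{lem:ls}
Assume (a2). Fix $U$ of bounded size and $\Delta\ge Cn^{-d/(2d+1)}$. With probability at least $1-C\exp(-cn\Delta^2)$, every $g\in\mathcal G_U$ satisfies
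\[
2\langle\epsilon,g\rangle_n\le\tfrac12(\|g\|_n^2+\Delta^2),\qquad\|g\|_P\le2\|g\|_n+3\Delta.
\]
\end{lem}

\textit{Proof of Lemma \ref{lem:ls}.} Condition on the covariates. By the entropy bound and the tail form of Dudley's inequality \citep[Theorem 8.1.6]{vershynin18}, with probability at least $1-2e^{-t}$,
\[
\sup_{g\in\mathcal G_U,\ \|g\|_n\le\Delta}|\langle\epsilon,g\rangle_n|\le Cn^{-1/2}\big(\Delta^{1-1/(2d)}+\Delta\sqrt t\big).
\]
For $t=cn\Delta^2$ the right side is at most $\Delta^2/4$. The class is convex and contains zero, so rescaling gives $|\langle\epsilon,g\rangle_n|\le\Delta\max(\Delta,\|g\|_n)/4$ for all $g$. This proves the first inequality.

Next take a $\Delta$-net. Its elements are uniformly bounded. By Chernoff's inequality, an element $G$ with $\|G\|_P\ge\Delta$ satisfies $\|G\|_n\ge\|G\|_P/2$, except with probability $\exp(-cn\Delta^2)$. A union bound applies because $n\Delta^2$ exceeds a large multiple of $\Delta^{-1/d}$. Approximating $g$ by a net element gives the second inequality.\hfill$\Box$

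\medskip
\textbf{Proof of Theorem \ref{thm:main}.}

\textit{Part 1: the upper bound.} Apply Lemma \ref{lem:ls} to the first half of the sample, with $U=S_0$ and $\Delta=\sqrt b\,\rho/20$. Its condition on $\Delta$ holds because $\rho^\theta\ge C/n$ and $\theta\ge2+1/d$. The error $G=\hat f^{S_0}-f$ satisfies $\|G\|_n^2\le2\langle\epsilon,G\rangle_n$. On the event of the lemma, we get $\|G\|_n\le\Delta$ and $\|G\|_P\le5\Delta$. Since $|S_0|<r$, the density of $X_{S_0}$ is at least $b$, so
\[
b\sum_{j\in S_0}\|\hat f_j^{S_0}-f_j\|^2\le25\Delta^2=b\rho^2/16.
\]
Hence $S_0$ is retained and $f\in\mathcal C_{S_0}$. As $\rho\le L$, the exceptional probability is at most $C\exp(-cn\rho^\theta)$.

From now on, empirical quantities refer to the second half. Let $S\ne S_0$ be retained, let $g\in\mathcal C_{S_0}$ and $g'\in\mathcal C_S$ be the chosen closest pair, and put $D=g-g'$. At any index in the symmetric difference of $S$ and $S_0$, the component of $D$ has norm at least $\rho/2$. On the event of Lemma \ref{lem:emp}, we thus have $\|D\|_n^2\ge c\rho^\theta$ for all such $S$.

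Since $g$ is a closest point to $g'$ in the convex set $\mathcal C_{S_0}$, which contains $f$, we have $\langle f-g,D\rangle_n\ge0$. Therefore
\[
\|Y-g'\|_n^2-\|Y-g\|_n^2\ge\|D\|_n^2+2\langle\epsilon,D\rangle_n.
\]
The function $D$ is determined by the first half and the covariates of the second half. Given these, (a2) shows that the right side is nonpositive with probability at most $\exp(-cn\rho^\theta)$. There are at most $(p+1)^s$ competitors. Since $n\rho^\theta\ge C\log p$, a union bound proves (i).

\textit{Part 2: the lower bound.} Take $c_\varepsilon\le\rho_0^\theta$, and use the design of Lemma \ref{lem:holder} with $N(0,\alpha^2)$ noise. Let $P_k$ be the law of the sample when $f=F_k$, so that the true model is $S_k$. Each $P_k$ satisfies (a1)--(a4), and all have the same design. Since $\log p\le C\log N$, the largest Kullback--Leibler divergence between them is
\[
I=\max_{k,l}\frac{n\|F_k-F_l\|_P^2}{2\alpha^2}\le Cn\rho^\theta\le Cc_\varepsilon\log N.
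\]
The inequalities of Fano and Pinsker give, for any selector,
\begin{equation}\label{eq:fano}
\frac1N\sum_{k=1}^NP_k(\hat S=S_k)\le\min\Big\{\frac{I+\log2}{\log N},\ \frac1N+\sqrt{I/2}\Big\}.
\end{equation}
Let $c_\varepsilon$ be small. If $\log N\ge2(\log2)/\varepsilon$, the first bound is at most $\varepsilon$. Otherwise the second is at most $1/N+\varepsilon$. This proves (ii).\hfill$\Box$

\medskip
\textbf{Proof of Proposition \ref{prop:small}.} Draw $s$ independent uniform variables, and let each block $S_k$ be an independent, uniformly random permutation of them. Let the remaining covariates be independent and uniform. Any $r\le s$ coordinates in the blocks receive distinct variables with probability at least $s^{-s}$. So every $r$-variate marginal dominates $s^{-s}$ times Lebesgue measure.

Take $h\in H(L)$ with $\|h\|\ge\rho$. The sums $\sum_{j\in S_k}h(X_j)$ are the same for all $k$. Smoothing as in Step 4 of Lemma \ref{lem:design} gives regular designs for which $I$ is arbitrarily small. Now apply (\ref{eq:fano}).\hfill$\Box$

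\medskip
\textbf{Proof of Corollary \ref{cor:lian}.} For $r\le s$, use Proposition \ref{prop:small} with a small constant $\rho$. For $r>s$ the assumptions give $\theta>2+1/d$. Hence $\rho=(n\log n)^{-1/\theta}$ satisfies (\ref{eq:lian}), and for each $\varepsilon$ Theorem \ref{thm:main}(ii) applies when $n$ is large.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:eig}.} Both lower bounds follow from Lemma \ref{lem:ineq} and $\|F\|_P^2\ge\Psi(F)$. The upper bound in (\ref{eq:mod}) follows from Lemma \ref{lem:holder} with $F=F_1-F_2$.

For the upper bound in (\ref{eq:spl}), we have $\kappa=q+2$ and $\beta=0$. Put $T_0=K^{1/\kappa}$ and
\[
\psi(z)=\br z^{-\kappa-2}+K^{-1}\br z^{-1}.
\]
The integral of $\psi$ over $[-T_0,T_0]$ is of order one. Let $Q_0$ be the quantile function of the normalized restriction of $\psi$ to this interval. Then
\[
Q_0'\asymp\frac1{\psi(Q_0)},\qquad|(\log Q_0')'|\le\frac{C}{\br{Q_0}\psi(Q_0)}\le CK.
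\]
Let $B_i$ be the B-splines of order $\nu-1$ on the $K$ subintervals. They are nonnegative, sum to one, and have supports of length at most $\nu/K$. Let $t_i$ be the midpoint of the support of $B_i$, and define $Q$ by
\[
Q'=\sum_iQ_0'(t_i)B_i,\qquad Q(1/2)=0.
\]
Then $Q$ is antisymmetric about $1/2$ and belongs to $\mathcal S_K$. The bound on $(\log Q_0')'$ gives $Q'\asymp Q_0'$, and hence $|Q|\asymp|Q_0|$ pointwise. So $Q$ is the quantile function of an even density $\pi\asymp\psi$ on $[-T,T]$, where $T=Q(1)\asymp T_0$, and $\|Q\|\asymp1$.

This gives condition (i) of Lemma \ref{lem:design}. Condition (ii) again follows from $\br{z-y}\ge\br z/J$. Condition (iii) holds with $\eta=K^{-1-1/\kappa}$, and (iv) holds because $T^\kappa\le CK$. The lemma bounds the squared $L^2(P)$ norm of $\sum_{j\in S_1}Q(x_j)-\sum_{j\in S_2}Q(x_j)$ by $C\eta^q=CK^{-q(q+3)/(q+2)}$. Normalizing completes the proof.\hfill$\Box$

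\medskip
\textbf{Proof of Theorem \ref{thm:bic}.} Choose $\Delta$ with $n^{-2d/(2d+1)}+\log p/n\ll\Delta^2\ll\xi_n$. Put $D_S=\min_{g\in\mathcal F_S}\|g-f\|_n$. Apply Lemma \ref{lem:ls} with a union bound over the sets $U=S\cup S_0$, $|S|\le M$. With probability tending to one, all such $S$ satisfy
\[
\min_{g\in\mathcal F_S}\|Y-g\|_n^2\ge\|\epsilon\|_n^2+\tfrac12D_S^2-\tfrac12\Delta^2.
\]
For $S=S_0$ the left side is at most $\|\epsilon\|_n^2$, which tends to $\sigma^2$ in probability.

If $|S|>|S_0|$, it follows that $BIC(S)-BIC(S_0)\ge\xi_n-C\Delta^2>0$. If $|S|\le|S_0|$ and $S\ne S_0$, then $S$ omits an element of $S_0$ and $|S\cup S_0|\le2s$. Lemma \ref{lem:emp} gives $D_S^2\ge c\rho^\theta$ for all such $S$, and so
\[
BIC(S)-BIC(S_0)\ge\log(1+c\rho^\theta)-s\xi_n>0.
\]
Both conclusions hold simultaneously for all $S$, with probability tending to one.\hfill$\Box$

\end{document}
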